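# A Stable Sign Theorem for Rational Multivariate Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A theorem of Jibetean says that relatively prime real polynomials $a,b$ with $ab\ge0$ on $\mathbf R^n$ both have constant sign. We strengthen it to an inequality. For a normalized pair of degree at most $d$, let $\varepsilon$ measure the failure of $ab\ge0$, let $\nu$ measure the failure of a common constant sign, and let $\delta$ be the distance to the pairs whose homogenizations have a common factor. We prove $\varepsilon\ge c\,\delta^\gamma\nu^\beta$ with an explicit $\gamma=O(d^3)$. On $\mathbf R^n$ with $d$ even, $\beta=d^2/2$ and $c$ depends only on $d$. On convex sets with interior and on bounded Lipschitz domains, $\beta=2d^2$. For $n\ge2$ these values of $\beta$ are best possible on $\mathbf R^n$ and on a quadrant, respectively. For $n\ge2$ and even $d\ge4$, the cubic order of $\gamma$ is best possible as well.

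*2020 Mathematics Subject Classification:* 14P10, 90C23, 26D05.

*Keywords and Phrases:* rational functions, global optimization, Łojasiewicz inequality, approximate common divisors, subresultants.

## 1 Introduction

Minimizing a rational function by polynomial methods requires clearing its denominator, and for this one needs the sign of the denominator. Jibetean ([7], Theorem 2.1) supplied it: if $a,b$ are relatively prime and $a/b\ge0$ wherever it is defined, then $a$ and $b$ are both non-negative or both non-positive on $\mathbf R^n$. Jibetean and de Klerk [8] extended this to connected open sets and their closures. Semi-definite methods for rational functions were developed further in [10] and [2]. Recently, [4] related the limit values of a rational function at a point to the local signs of its numerator and denominator.

The sign theorems of [7] and [8] need the exact inequality $ab\ge0$, whereas a numerical computation establishes it only up to an error. The pair $a=x$, $b=x-t$ shows what can go wrong. Its product is at least $-t^2/4$, but neither factor is close to having constant sign. A stable theorem must therefore involve the distance to the pairs with a common factor.

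Two lines of earlier work bear on this question. The first is the Łojasiewicz inequality, which turns the theorem of [7] into an estimate with some exponent. General effective bounds, such as that of Basu and Mohammad-Nezhad [1], are exponential in the dimension of the ambient space. Here that dimension is the number $2\binom{n+d}{d}$ of coefficients.

The second is the theory of approximate common divisors. Singular values were used for this purpose in [3], and Emiris, Galligo and Lombardi [5] certified univariate approximate divisors by a gap between singular values. In several variables, Kaltofen and May [9] used singular values to bound the distance to reducible polynomials from below. We need an estimate in the other direction, one that produces a nearby multivariate common factor.

In this paper we prove a stable sign theorem whose exponents are polynomial in the degree and independent of the number of variables. The sign theorems of [7] and [8] follow by setting the error to zero. We know of no earlier estimate of this kind. The idea of using a gap between singular values comes from [3] and [5]. The main new steps are the passage from approximate divisors on lines to a polynomial divisor, and a construction showing that a cubic exponent is unavoidable for $n\ge2$ and even degree.

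Section 2 states the results and proves the inequality. Section 3 applies it to rational minimization, and Section 4 to inexact semi-definite certificates. Section 5 contains the examples which prove sharpness, and Section 6 concludes.

## 2 Stability result

Fix $n,d\ge1$ and put $\omega(x)=(1+|x|^2)^{1/2}$. We identify a real polynomial of degree at most $d$ on $\mathbf R^n$ with its homogenization, a form of degree $d$ in $z=(x_0,\dots,x_n)$. Set
$$\|a\|=\sup_{x\in\mathbf R^n}\frac{|a(x)|}{\omega(x)^d}=\max_{|z|=1}|a(z)|,\qquad \|(a,b)\|=\max(\|a\|,\|b\|).$$
Let $\Sigma$ be the closed set of pairs $(hu,hv)$, where $h,u,v$ are real forms and $1\le\deg h\le d$. For $K\subseteq\mathbf R^n$ we define three quantities:

- $\delta(a,b)$ is the distance from $(a,b)$ to $\Sigma$;
- $\varepsilon_K(a,b)$ is the least $\varepsilon\ge0$ such that $ab\ge-\varepsilon\omega^{2d}$ on $K$;
- $\nu_K(a,b)$ is the least $\nu\ge0$ such that either $a,b\ge-\nu\omega^d$ on $K$, or $a,b\le\nu\omega^d$ on $K$.

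**Theorem 2.1** *Let $\gamma=2+\frac23d(d-1)(2d-1)$. In each of the cases below there is $c>0$ such that all pairs of degree at most $d$ with $\|(a,b)\|=1$ satisfy*
$$\varepsilon_K(a,b)\ \ge\ c\,\delta(a,b)^{\gamma}\,\nu_K(a,b)^{\beta}.\tag{1}$$

*(i) $K=\mathbf R^n$, $d$ is even and $\beta=d^2/2$. Here $c$ depends only on $d$.*

*(ii) $K$ is convex and contains a ball of radius $\rho\le1$ whose centre has norm at most $1/\rho$, and $\beta=2d^2$. Here $c$ depends only on $d$ and $\rho$.*

*(iii) $K$ is bounded, open and connected, it is a union of convex sets each containing a ball of one fixed radius, and $\beta=2d^2$. Here $c$ depends only on $d$ and $K$.*

Case (iii) includes bounded Lipschitz domains, by the interior cone condition. For $d\ge2$ we have $\gamma\le\frac43d^3$.

To recover the earlier theorems, let $a,b$ be relatively prime and not both constant, and take $d=\max(\deg a,\deg b)$. Then $\delta(a,b)>0$, so $ab\ge0$ on $K$ forces $\nu_K=0$. Case (ii) with $K=\mathbf R^n$ gives the theorem of [7]. Applied to the balls in a connected open set, it gives that of [8], since the signs on overlapping open balls must agree.

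**Theorem 2.2** *Let $n\ge2$. Suppose that $\varepsilon_K\ge c\,\delta^{\gamma'}\nu_K^{\beta'}$ for all pairs of degree at most $d$ and norm $1$, with some $c,\gamma',\beta'>0$.*

*(i) If $K=\mathbf R^n$ and $d$ is even, then $\beta'\ge d^2/2$.*

*(ii) If $K=\{x\mid x_1\ge0,\ x_2\ge0\}$, then $\beta'\ge2d^2$.*

*(iii) If $K$ has non-empty interior and $d\ge4$ is even, then $\gamma'\ge d^3/32$.*

Theorem 2.2 is proved in Section 5. The proof of Theorem 2.1 compares two estimates for a resultant. It is small because $a$ is small at the zeros of $a+b$ in $K$. It cannot be too small, because otherwise a common factor would be nearby. We begin with the second estimate.

In this section $c$ and $C$ are positive constants which may change from line to line. They depend only on degrees and on the bounds named in the statement being proved. Except in case (iii), they never depend on the number of variables.

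**Lemma 2.3** *Let $P$ be a polynomial of degree at most $D$ on $\mathbf C^k$. Let $\mathcal B$ be a real or complex ball of radius $\theta\le1$ with centre $z_0$, $|z_0|\le1$. Then*
$$|P(z)|\le C\theta^{-D}\sup_{\mathcal B}|P|\qquad(z\in\mathbf C^k,\ |z|\le3),$$
*where $C$ depends only on $D$.*

**Proof**
If $\mathcal B$ is complex, restrict to a complex line through $z_0$ and $z$. If it is real, restrict to $z_0$ plus the complex span of the real and imaginary parts of $z-z_0$. At most two variables remain. By equivalence of norms, the coefficients of $w\mapsto P(z_0+\theta w)$ are at most $C\sup_{\mathcal B}|P|$. Now evaluate at $|w|\le4/\theta$. □

Together with Cauchy's estimates, this bounds a form of bounded norm, and its first two derivatives, on the complex ball of radius $2$. Likewise, its coefficients as a polynomial in one coordinate are bounded on the complex unit ball in the other coordinates.

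Next let $f,g\in\mathbf C[y]$, with $f$ monic of degree $d$ and $\deg g\le d$. Let $A_k$ be the space of polynomials of degree less than $k$. Identify $A=\mathbf C[y]/(f)$ with $A_d$, and declare $1,y,\dots,y^{d-1}$ orthonormal. Let $Y$ be multiplication by $y$ on $A$, and let $M=g(Y)$.

Denote the singular values of $M$ by $\sigma_1\ge\dots\ge\sigma_d$. Put $\Pi_0=1$ and $\Pi_r=\sigma_1\cdots\sigma_r$. Since $\Pi_r$ is the norm of the $r$-th exterior power of $M$, it bounds the modulus of every $r\times r$ minor and of every product of $r$ eigenvalues.

**Lemma 2.4** *Let the coefficients of $f,g$ be bounded by $B$. Let $1\le r\le d-1$ and $j=d-r$, and let $s$ be the minor of $M$ in rows $j,\dots,d-1$ and columns $0,\dots,r-1$. There is $\eta_0>0$, depending only on $d$ and $B$, such that the following holds whenever $\sigma_r>0$ and $\eta=\sigma_{r+1}/\sigma_r\le\eta_0$.*

*(a) $|s|\ge c\,\Pi_r$.*

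*(b) The space $V=M(A_r)$ contains a unique monic polynomial $H$ of degree $j$, and its coefficients are bounded by $C$.*

*(c) The remainders of $f$ and $g$ on division by $H$ have coefficients bounded by $C\eta$.*

Up to sign, $sH$ is the classical $j$-th subresultant, but we shall not need this fact.

**Proof**
Call a subspace $W\subseteq A$ *$\theta$-invariant* if $\operatorname{dist}(Yw,W)\le\theta|w|$ for all $w\in W$. We claim:

$(*)$ For sufficiently small $\theta$, every $\theta$-invariant subspace $W$ of codimension $k$ satisfies $A=A_k\oplus W$, and both projections have norm at most $C$.

Otherwise, by compactness of the Grassmannian and of the set of admissible $f$, some exactly invariant subspace of codimension $k$ would meet $A_k$ non-trivially. Such a subspace is an ideal, generated by a monic divisor of $f$ of degree $k$. Its non-zero elements have degree at least $k$, a contradiction.

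Let $U$ be spanned by the last $d-r$ right singular vectors of $M$. For $u\in U$,
$$\sigma_r\operatorname{dist}(Yu,U)\le|MYu|=|YMu|\le C\sigma_{r+1}|u|.$$
So $U$ is $C\eta$-invariant, and $(*)$ gives $A=A_r\oplus U$ with bounded projections. Hence
$$|Mw|\ge\sigma_r\operatorname{dist}(w,U)\ge c\,\sigma_r|w|\qquad(w\in A_r),$$
and $\dim V=r$. For $w\in A_r$ write $Yw=w'+u$, with $w'\in A_r$, $u\in U$ and $|u|\le C|w|$. Then
$$\operatorname{dist}(YMw,V)\le|Mu|\le C\sigma_{r+1}|w|\le C\eta|Mw|.$$
Thus $V$ is $C\eta$-invariant too, and $A=A_j\oplus V$ with bounded projections. The component of $y^j$ in $V$ is the polynomial $H$ of (b).

The number $s$ is the determinant of $M:A_r\to V$ followed by the orthogonal projection $V\to A_j^\perp$. The second map has singular values at least $c$. For the first, let $\pi$ be the orthogonal projection onto $U^\perp$. We have $|Mw|\ge|M\pi w|$. The restriction of $\pi$ to $A_r$ has singular values at least $c$, and the restriction of $M$ to $U^\perp$ has singular values $\sigma_1,\dots,\sigma_r$. Comparing Gram determinants gives (a).

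By induction, $Y^iH$ is within $C\eta$ of $V$ for $0\le i\le r$. Write $f=HZ_1+R_1$ and $g=HZ_2+R_2$ with $R_1,R_2\in A_j$. The quotients have degree at most $r$ and bounded coefficients. In $A$ we have
$$R_1=-Z_1(Y)H,\qquad R_2=M1-Z_2(Y)H,$$
and $M1\in V$. So $R_1$ and $R_2$ are within $C\eta$ of $V$. Projecting onto $A_j$ along $V$ gives (c). □

When $f$ and $g$ depend polynomially on further variables, the coefficients of $H$ are rational functions of them. The next lemma replaces these by polynomials. It uses the classical device of removing small discs around the zeros of a polynomial.

**Lemma 2.5** *Let $s,S$ be real forms on $\mathbf C^n$ of degrees $D\ge1$ and $D+i$, $i\ge0$, with $\max_{|\xi|\le1}|s(\xi)|=1$. Let $\tau>0$ be sufficiently small in terms of the degrees, and suppose that*
$$|S(\xi)|\le B|s(\xi)|\quad\text{whenever}\quad\xi\in\mathbf C^n,\ |\xi|\le1,\ |s(\xi)|\ge\tau^D.$$
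*Then there is a real form $Q$ of degree $i$ with $\max_{|\xi|\le1}|S-sQ|\le C\tau$.*

**Proof**
By Lemma 2.3, after a real orthogonal change of coordinates, the coefficient $s_0$ of $\xi_1^D$ in $s$ satisfies $|s_0|\ge c$. Write $\xi=(\xi_1,\xi')$ and divide with respect to $\xi_1$:
$$S=sQ+T,\qquad\deg_{\xi_1}T<D.$$
Both $Q$ and $T$ are real forms. The coefficient of $\xi_1^{D-k}$ in $s$ is at most $C|\xi'|^k$ in modulus. So there is a constant $\rho_0\in(0,1/2]$ such that all roots of $s(\cdot,\xi')$ have modulus at most $1/4$ when $|\xi'|\le\rho_0$.

Fix such a $\xi'$. Let $\Omega$ be the union of the open discs of radius $\tau|s_0|^{-1/D}\le1/8$ around these roots. Its boundary has length at most $C\tau$, and $|s|\ge\tau^D$ there. The function $T/s$ is holomorphic outside $\Omega$ and vanishes at infinity. For $|\xi_1|=1/2$, Cauchy's formula therefore gives
$$\frac{T(\xi)}{s(\xi)}=\frac1{2\pi\sqrt{-1}}\int_{\partial\Omega}\frac{S(\zeta,\xi')}{s(\zeta,\xi')}\,\frac{d\zeta}{\xi_1-\zeta},$$
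since the polynomial $Q$ contributes nothing to the integral. The integrand is at most $8B$ in modulus, so $|T(\xi)|\le C\tau$. By the maximum principle this holds for all $|\xi|\le\rho_0$. Homogeneity extends it to the unit ball. □

Now let $f,g$ be real forms of degree $d$ in $(\xi,y)\in\mathbf C^n\times\mathbf C$, with $f$ monic in $y$. The matrix $M$ and the numbers $\Pi_r$ become functions of $\xi$. Put
$$N_r=\max\{\Pi_r(\xi)\mid\xi\in\mathbf C^n,\ |\xi|\le1\}.$$
The entry of $M$ in row $i$ and column $k$ is a real form of degree $d+k-i$. Consequently the minor $s$ of Lemma 2.4 is a form of degree $r^2$, and $\det M$ is a form of degree $d^2$.

**Proposition 2.6** *If $\|(f,g)\|\le B$ and $\delta=\delta(f,g)>0$, then $N_r>0$ and*
$$N_r/N_{r-1}\ \ge\ c\,\delta^{\,1+r(r-1)(2r-1)/3}\qquad(1\le r\le d).$$

**Proof**
The first column of $M$ lists the coefficients of $g-\lambda f$, where $\lambda$ is the coefficient of $y^d$ in $g$. Since $(f,\lambda f)\in\Sigma$, we get $\delta\le CN_1$. This is the case $r=1$.

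Suppose that $1\le r<d$ and $N_r>0$. We shall show that, for every $\Lambda>0$,
$$N_{r+1}N_{r-1}\le\Lambda N_r^2\quad\Longrightarrow\quad\delta\le C\Lambda^{1/(2r^2)}.\tag{2}$$
This gives $N_{r+1}/N_r\ge c\,\delta^{2r^2}N_r/N_{r-1}$, and the proposition follows by induction. As $\delta\le B$, we may assume that $\Lambda$ is small.

At points of the unit ball where $\Pi_r>0$, the ratio $\eta=\sigma_{r+1}/\sigma_r$ satisfies
$$\eta=\Pi_{r+1}\Pi_{r-1}/\Pi_r^2\le\Lambda N_r^2/\Pi_r^2.$$
In particular, Lemma 2.4(a) applies at a point where $\Pi_r=N_r$. It shows that $\kappa=\max_{|\xi|\le1}|s|\ge cN_r$. Since $\Pi_r\ge|s|$, we obtain
$$\eta(\xi)\le C_1\Lambda\,\kappa^2/|s(\xi)|^2\qquad(|\xi|\le1,\ s(\xi)\neq0).\tag{3}$$

Define $\tau>0$ by $\tau^{2r^2}=C_1\Lambda/\eta_0$. By (3), Lemma 2.4 applies at every point of the unit ball where $|s|\ge\tau^{r^2}\kappa$. At these points the polynomial $H$ has bounded coefficients, and Cramer's rule gives
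$$H=y^j+\sum_{i<j}\frac{S_i(\xi)}{s(\xi)}\,y^i,\qquad j=d-r.$$
Here $S_i$ is the minor $s$ with row $j$ replaced by row $i$, a real form of degree $r^2+j-i$. Lemma 2.5, applied to $s/\kappa$ and $S_i/\kappa$, yields real forms $Q_i$ of degree $j-i$ with $|S_i-sQ_i|\le C\tau\kappa$ on the unit ball. Put
$$h=y^j+\sum_{i<j}Q_i(\xi)y^i.$$
This is a real form of degree $j\ge1$.

The set $E=\{|\xi|\le1,\ |s|\ge\kappa/2\}$ contains a complex ball of radius $c$, because $s/\kappa$ has bounded gradient. On $E$ the coefficients of $h-H$ are at most $C\tau$. By (3) and Lemma 2.4(c), so are the coefficients of the remainders of $f$ and $g$ modulo $H$.

A remainder depends polynomially on the coefficients of the dividend and of the monic divisor. Hence the remainders $R_1,R_2$ of $f,g$ modulo $h$ also have coefficients at most $C\tau$ on $E$. They are real forms of degree $d$, so Lemma 2.3 gives $\|(R_1,R_2)\|\le C\tau$. Finally $(f-R_1,g-R_2)\in\Sigma$, which proves (2). □

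**Proof of Theorem 2.1**
Abbreviate the three quantities to $\varepsilon,\delta,\nu$. We have $\delta,\nu\le1$, and we may assume that both are positive.

*Preparation for (i) and (ii).* In case (i) put $\hat K=\mathbf R^{n+1}$. In case (ii) let $\hat K$ be the closed convex cone generated by $\{1\}\times K$. In both cases $\hat K$ contains a ball $\mathcal B$ of radius $c\le1$ centred at a unit vector. By homogeneity, and by evenness in case (i),
$$a(z)b(z)\ge-\varepsilon|z|^{2d}\qquad(z\in\hat K).$$

Lemma 2.3 provides a unit vector $z_+\in\hat K$ at which $a^2+b^2\ge c_1$. If $\varepsilon\ge c_1/4$ or $\varepsilon\ge\nu^2/4$, then (1) holds because $\beta\ge2$. Assume that neither occurs. Then $(a+b)(z_+)^2\ge c_1/2$. Changing the signs of both $a$ and $b$ if necessary, we have $c\le(a+b)(z_+)\le2$.

Choose orthonormal coordinates $z=(\xi,y)$ with $z_+=(0,1)$, and put
$$f=\frac{a+b}{(a+b)(z_+)},\qquad g=a.$$
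Then $f$ is monic in $y$ and $\|(f,g)\|\le C$. Constant linear changes of a pair preserve $\Sigma$, so $\delta(f,g)\ge c\delta$. Proposition 2.6 gives
$$N_r/N_{r-1}\ge c\,\delta^{\gamma/2}\qquad(1\le r\le d).\tag{4}$$
At a zero of $f$ we have $g^2=-ab$. Therefore
$$|g(z)|\le\sqrt\varepsilon\,|z|^d\qquad\text{if }z\in\hat K\text{ and }f(z)=0.\tag{5}$$

By the definition of $\nu$, one of $a,b$ is at most $-\nu$ at some unit vector $z_-\in\hat K$. The other is at most $\varepsilon/\nu\le\nu/4$ there. Hence $f(z_-)\le-3\nu/8$.

*Case (ii).* Take $\theta=c\nu$ with $c$ small. The ball $(1-\theta)z_-+\theta\mathcal B$ lies in $\hat K$ by convexity, and $f<0$ on it because $f$ has bounded gradient. After scaling by $1/2$ it also lies in the unit ball. Its projection to the $\xi$-space is a real ball of radius at least $c\nu$. By Lemma 2.3, it contains a point $(\xi,y_0)$ with
$$|\det M(\xi)|\ge c\,\nu^{d^2}N_d.$$

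The ray $\{(\xi,y)\mid y\ge y_0\}$ lies in $\hat K$, and $f$ tends to $+\infty$ along it. So it contains a zero $(\xi,y_1)$ of $f$. We have $|y_1|\le C$, since $f(\xi,\cdot)$ is monic with bounded coefficients.

The eigenvalues of $M(\xi)$ are the values of $g(\xi,\cdot)$ at the roots of $f(\xi,\cdot)$. By (5), one of them has modulus at most $C\sqrt\varepsilon$. The product of the others has modulus at most $N_{d-1}$. Thus
$$c\,\nu^{d^2}N_d\le C\sqrt\varepsilon\,N_{d-1},$$
and (4) gives (1).

*Case (i).* Now choose $z_-$ to minimize $f$ on the unit sphere, with value $f_-\le-3\nu/8$. The form $f-f_-|z|^d$ is non-negative and vanishes at $z_-$, so it is at most $C|z-z_-|^2$ for $|z|\le2$. Hence $f<0$ on a ball of radius $c\sqrt\nu$ around $z_-$.

As before, we find a real point $(\xi,y_0)$ in the unit ball with $f(\xi,y_0)<0$ and $|\det M(\xi)|\ge c\,\nu^{d^2/2}N_d$. Since $d$ is even, $f(\xi,\cdot)$ has a real root on each side of $y_0$. By (5), two eigenvalues of $M(\xi)$ have modulus at most $C\sqrt\varepsilon$. Thus
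$$c\,\nu^{d^2/2}N_d\le C\varepsilon N_{d-2}.$$
Applying (4) with $r=d$ and $r=d-1$ gives (1).

*Case (iii).* The centres of the given balls lie in a compact connected set $L\subset K$. Choose $\rho\le1$, no larger than their radius, so that $|x|\le1/\rho$ on $K$ and all balls of radius $\rho$ centred in $L$ lie in $K$. Add these balls to the given family of convex sets. Let $\mu$ be the supremum of $\nu_{K'}(a,b)$ over the members $K'$ of the enlarged family. By (ii), $\varepsilon\ge c\,\delta^\gamma\mu^\beta$.

For each member choose a sign such that $\pm a,\pm b\ge-\mu\omega^d$ on it. If all signs agree, then $\nu\le\mu$. Otherwise, since $L$ is connected, two members with opposite signs contain a common ball of radius $\rho/2$. On that ball $|a|,|b|\le\mu\omega^d$. As $\|(a,b)\|=1$, this forces $\mu\ge c\ge c\nu$. In both cases (1) follows. □

**Remark 2.7** *For $n=1$ no cubic exponent is needed in cases (i) and (ii). Outside the two trivial alternatives, the proof produces a real unit vector $z_0$ with $|a(z_0)|=|b(z_0)|\le\sqrt\varepsilon$. Subtracting multiples of $\langle z,z_0\rangle^d$ creates a common linear factor. Hence $\varepsilon\ge c\min(\delta,\nu)^2$.*

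## 3 Application to rational minimization

Let $K,\beta,\gamma$ be as in one of the cases of Theorem 2.1. We consider the infimum of $p/q$ over the points of $K$ where $q\ne0$. The polynomials $p,q$ are relatively prime, with $d=\max(\deg p,\deg q)$. After rescaling the objective we may assume $\|p\|\le\|q\|=1$. Write $\delta=\delta(p,q)>0$.

A number $\alpha$ is a lower bound exactly when $(p-\alpha q)q\ge0$ on $K$. By [7] and [8], this condition splits into $q\ge0$ and $p-\alpha q\ge0$, up to a common sign. The splitting survives an error.

**Proposition 3.1** *Suppose that $(p-\alpha q)q\ge-\varepsilon\omega^{2d}$ on $K$, with $\varepsilon\ge0$. Put*
$$\mu=\left(\frac{\varepsilon(1+2|\alpha|)^\gamma}{c\,\delta^\gamma}\right)^{1/\beta},$$
*where $c$ is the constant in (1). Then, after replacing $(p,q)$ by $(-p,-q)$ if necessary,*
$$q\ge-\mu\,\omega^d\quad\text{and}\quad p-\alpha q\ge-(1+|\alpha|)\mu\,\omega^d\quad\text{on }K.$$

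**Proof**
Take $a=(p-\alpha q)/(1+|\alpha|)$ and $b=q$. Then $\|(a,b)\|=1$ and $\varepsilon_K(a,b)\le\varepsilon$. From $p=(1+|\alpha|)a+\alpha b$ we get $\delta\le(1+2|\alpha|)\delta(a,b)$. Now (1) gives $\nu_K(a,b)\le\mu$. □

Read in the opposite direction, this gives the following.

**Corollary 3.2** *If $q/\omega^d$ takes on $K$ a value at least $\nu>0$ and a value at most $-\nu$, then for every $\alpha\in\mathbf R$*
$$\inf_K\frac{(p-\alpha q)q}{\omega^{2d}}\ \le\ -c\left(\frac{\delta}{1+2|\alpha|}\right)^{\gamma}\nu^\beta.$$

In particular the infimum of $p/q$ is $-\infty$, as in Corollary 3.2 of [7]. In addition, each proposed lower bound now fails by a definite margin.

## 4 Inexact semi-definite certificates

Keep the assumptions of Section 3, and let $v(x)$ be the vector of monomials of degree at most $d$. Without knowing the sign of $q$, one can certify a lower bound $\alpha$ by a positive semi-definite matrix $Q$ with $(p-\alpha q)q=v^TQv$. A numerical solver meets these conditions only approximately.

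**Proposition 4.1** *Suppose that $(p-\alpha q)q=v^TQv+R$, where $Q+\varepsilon_1I\succeq0$ with $\varepsilon_1\ge0$, and $|R|\le\varepsilon_2\omega^{2d}$. Then the conclusion of Proposition 3.1 holds with $\varepsilon=\varepsilon_1+\varepsilon_2$.*

**Proof**
The multinomial theorem gives $|v|^2\le\omega^{2d}$. Hence $v^TQv+R\ge-(\varepsilon_1+\varepsilon_2)\omega^{2d}$. □

Thus a denominator that changes sign as in Corollary 3.2 admits no approximate certificate with total error below the margin given there.

## 5 Examples

The two examples below prove Theorem 2.2. The parameter $t>0$ is small, and constants are independent of it. The norms of the pairs stay between two positive constants, so normalization does not affect the exponents.

**Example 5.1 (the exponent of $\nu$).** For part (i) put $w=x_1^2+x_2^2-t$ and $k=d/2$. For part (ii) put $w=x_1+x_2-t$ and $k=d$. In both cases let
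$$a=w+x_1^d,\qquad b=a+w^k.$$

At points of $K$ with $w\ge0$, both polynomials are non-negative. At the other points of $K$ we have $|w|\le t$ and $0\le x_1^d\le t^k$. If moreover $ab<0$, then $|a|\le|w|^k\le t^k$, so $|w|\le2t^k$ and
$$-ab\le\tfrac14(b-a)^2\le Ct^{2k^2}.$$
Thus $\varepsilon_K\le Ct^{2k^2}$.

Since $a(0)=-t$ and $a(1,0,\dots,0)\ge1$, we have $\nu_K\ge t$. At $t=0$ the forms $a$ and $b-a=w^k$ are relatively prime, because $w$ is irreducible over $\mathbf R$ and does not divide $x_1^d$. So $\delta(a,b)\ge c$. Letting $t\to0$ gives $\beta'\ge2k^2$, which proves (i) and (ii). □

**Example 5.2 (the exponent of $\delta$).** Let $d=2m$ with $m\ge2$. We construct a curve which is at distance at least $ct$ from the reducible curves, together with a second form which is extremely small on its real points. The curve comes from a rational curve degenerating to a chain of lines. The use of convex powers of $t$ for such a degeneration is borrowed from Viro's method (see [6], Chapter 11).

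*Step 1: the curve.* Put $\lambda_0=0$, $\lambda_1=-1$, and $\lambda_k=k$ for $2\le k\le m+1$. Define
$$\ell_k=X_0+\lambda_kX_1+\lambda_k^2X_2\quad(1\le k\le m),$$
$$v_k=(\lambda_k\lambda_{k+1},\,-\lambda_k-\lambda_{k+1},\,1)\quad(0\le k\le m).$$
Then $\ell_j(v_k)=(\lambda_j-\lambda_k)(\lambda_j-\lambda_{k+1})$, which vanishes exactly when $j\in\{k,k+1\}$. Consider
$$\phi_t(\zeta)=\sum_{k=0}^m t^{k(k-1)/2}\zeta^kv_k.$$

The coordinates have degree at most $m$ in $\zeta$, so the image lies on a projective curve of degree $m$ defined over $\mathbf R(t)$. Scale its equation so that it is polynomial in $t$ and non-zero at $t=0$:
$$F=F_0+tF_1+O(t^2),\qquad F(\phi_t(\zeta))\equiv0.$$

For $1\le k\le m$ and $\zeta\ne0$, the vector $\phi_t(t^{1-k}\zeta)$ is proportional to $v_{k-1}+\zeta v_k+O(t)$. Hence $F_0$ vanishes on each line $\ell_k=0$, and we may take $F_0=\ell_1\cdots\ell_m$.

For $1\le k<m$, the vector $\phi_t(t^{1/2-k})$ is proportional to $v_k+\sqrt t\,(v_{k-1}+v_{k+1})+O(t^2)$. Substituting in $F=0$ and taking the coefficient of $t$ gives
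$$F_1(v_k)=-\ell_k(v_{k+1})\,\ell_{k+1}(v_{k-1})\prod_{j\ne k,k+1}\ell_j(v_k)\ne0.\tag{6}$$

*Step 2: the second form.* Let $D=\binom{m+2}2-2$. By counting linear conditions, for each $t$ there is a real ternary form $G$ of degree $m$ with two properties. Its coefficient vector has length $1$ and is orthogonal to that of $F$, and $\zeta^D$ divides $G(\phi_t(\zeta))$.

Each contribution to the coefficient of $\zeta^i$ in $G(\phi_t(\zeta))$ carries a power of $t$ with exponent $\sum_{l=1}^mk_l(k_l-1)/2$, where $\sum k_l=i$. By convexity this exponent is at least $i(i-m)/(2m)$. For $i\ge D$ we have $i-m\ge(m^2+m-2)/2\ge m^2/2$. Hence
$$|G(\phi_t(\zeta))|\le Ct^{m^3/8}\qquad\text{for bounded }\zeta.\tag{7}$$

We claim that, on the triangle $\Delta=\{X_i\ge0,\ X_0+X_1+X_2=1\}$,
$$|G|\le C_2\,(|F|+t^{m^3/8}).\tag{8}$$
By compactness it suffices to prove this near each $P\in\Delta$. The forms $\ell_2,\dots,\ell_m$ are positive on $\Delta$, so the claim is clear if $\ell_1(P)\ne0$.

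If $\ell_1(P)=0$, then $P$ is not a multiple of $v_1$, because $\ell_2(v_1)=0$. So $P=r_0(v_0+\zeta_0v_1)$ with $r_0\ne0$. Choose a real vector $e$ with $\ell_1(e)\ne0$. By the inverse function theorem, for small $t$, every point in a fixed neighbourhood of $P$ has the form $r\phi_t(\zeta)+we$, with $(r,\zeta,w)$ near $(r_0,\zeta_0,0)$.

The derivative of $F_0$ at $P$ in the direction $e$ is non-zero, so $|F|\ge c|w|$ at such a point. By (7), $|G|\le C(|w|+t^{m^3/8})$ there. This proves (8).

*Step 3: the pair.* Put
$$f=F(x_0^2,x_1^2,x_2^2),\quad g=G(x_0^2,x_1^2,x_2^2),\quad a=f+\frac g{2C_2},\quad b=f-\frac g{2C_2}.$$
By (8) and homogeneity, $|g|/(2C_2)\le\max(|f|,t^{m^3/8})$ on the unit sphere. Therefore
$$\varepsilon_K(a,b)\le t^{m^3/4}=t^{d^3/32}.$$

Write $f=f_0+tf_1+O(t^2)$. Then $f_0=q_1\cdots q_m$, where $q_k=x_0^2+\lambda_kx_1^2+\lambda_k^2x_2^2$. These quadrics are irreducible and pairwise non-proportional. In the chart $x_0=1$, the polynomial $f_0$ changes sign at $(1,0,\dots,0)$.

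We may assume that this point is interior to $K$, since a translation changes all our quantities by bounded factors. As $a+b=2f$, it follows that $\nu_K(a,b)\ge c$.

*Step 4: the distance to a common factor.* We show that $\delta(a,b)\ge ct$, or equivalently that $\delta(f,g)\ge ct$. Setting the remaining variables to zero preserves membership in $\Sigma$ and does not increase norms. So we may take $n=2$.

Suppose that $(f,g)=(hu,hv)+o(t)$ along a sequence $t\to0$, with $\deg h\ge1$ and $\|h\|=1$. Then $u,v$ are bounded. Passing to a subsequence, $\deg h$ is constant, $h\to h_0$, $u\to u_0$ and $h_0u_0=f_0$.

If $\deg h=d$, then $u,v$ are constants, and the distance from $g$ to $\mathbf Rf$ tends to zero. This contradicts the choice of $G$.

Otherwise $h_0$ and $u_0$ are both non-constant. Hence, for some $k<m$, one of $q_k,q_{k+1}$ divides $h_0$ and the other divides $u_0$. In the complex chart $x_2=1$, choose a point $P$ whose squared coordinates are those of $v_k$. No coordinate of $v_k$ is zero. So the conics $q_k=0$ and $q_{k+1}=0$ meet transversally at $P$, and no other $q_j$ vanishes there. In particular $P$ is a non-degenerate critical point of $f_0$, with value $0$.

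By the implicit function theorem, $h$ and $u$ have a common zero $P_t\to P$. Both $hu$ and its gradient vanish at $P_t$. Hence $f(P_t)=o(t)$ and $\nabla f(P_t)=o(t)$.

The second relation gives $\nabla f_0(P_t)=O(t)$. By non-degeneracy $P_t-P=O(t)$, and so $f_0(P_t)=O(t^2)$. The first relation now gives $F_1(v_k)=f_1(P)=0$, contrary to (6).

The inequality assumed in Theorem 2.2 therefore implies $t^{d^3/32}\ge c\,t^{\gamma'}$ for all small $t$. This proves (iii). □

## 6 Conclusions

The sign theorem for rational functions is stable, with exponents independent of the number of variables. For $n\ge2$, the best exponent of the sign defect is exactly $d^2/2$ on $\mathbf R^n$ with $d$ even, and exactly $2d^2$ over the class of convex sets with interior.

The exponent of the distance to a common factor is determined only up to a constant factor. For $n\ge2$ and even $d\ge4$, its best value lies between $d^3/32$ and $4d^3/3$. The constant $c$ is not explicit, since its construction uses compactness. An explicit value would be needed to use Proposition 4.1 as a numerical test.
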